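\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Fast Nearest Neighbor Preserving Embeddings:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sivertsen's theorem that $n$ points in $\R^d$ can be embedded, in time $O(d\log d+\epsilon^{-2}\log^3 n)$ per point, so that approximate nearest neighbors are preserved and the target dimension depends on the doubling constant instead of $n$.
The proof uses one sequence of nets and asks for one property: distances at level $j$ change by a factor of at most $e^{O(\epsilon j)}$.
This replaces the decomposition into annuli, the lemma on images of balls and the separate shrinkage bound of the earlier proofs.
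\end{abstract}

\section{Introduction}

The cost of a geometric algorithm tends to grow quickly with the dimension, so it often pays to reduce the dimension first.
The basic tool is due to Johnson and Lindenstrauss.

\begin{lemma}[JL-Lemma~\cite{JL84}]
Given $\epsilon\in(0,1)$ and $n$ points in $\R^d$, some linear map into $O(\epsilon^{-2}\log n)$ dimensions preserves all their distances up to a factor $1\pm\epsilon$.
\end{lemma}

Nearest neighbor search needs less: the nearest point should stay near the query and the other points should not come much nearer.
Indyk and Naor~\cite[Theorem 4.1]{IN07} proved that a dense Gaussian matrix with $O(\epsilon^{-2}\log(2/\epsilon)\log\lambda_X)$ rows achieves this, where $\lambda_X$ is the doubling constant of the point set.
Their proof cuts the space around the query into thin annuli and covers each by small balls.
The centers are controlled by concentration in the near annuli and by a shrinkage bound in the far ones.
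The balls are controlled by a chaining lemma~\cite[Lemma 4.2]{IN07}, which is also a tool in later work on doubling sets, such as~\cite{NSIZ21}.

Dense matrices are slow to apply, and the Fast Johnson-Lindenstrauss Transform (FJLT) of Ailon and Chazelle~\cite{AC09} is the classical remedy.
Its sparsity was later improved by Fandina, H{\o}gsgaard and Larsen~\cite{FHL22}.
Sivertsen~\cite{Siv17} showed that the FJLT preserves nearest neighbors in the dimension of Indyk and Naor.
That proof takes the distortion bound from~\cite{AC09}, derives a shrinkage bound by comparing Gaussians, and then follows the argument just described.

In this paper we prove Sivertsen's theorem directly from textbook facts.
There are two simplifications.
First, our $j$th net covers a ball of radius $\eta^{-j}$ to precision $\eta^j$, where $\eta=\Theta(\epsilon)$, so a single index accounts for both distant points and fine scales.
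Second, we measure distortion on a logarithmic scale, where one tail bound covers small errors, large expansions and large contractions.
The nets grow exponentially in $j$ and the tail decays exponentially in $j$, so the union bound is a geometric series.

Several ingredients are borrowed.
The use of nets and chaining for this problem comes from~\cite{IN07}.
Tolerating more distortion on larger nets is a familiar feature of chaining, and is explicit in~\cite{ORS18}.
Smoothing and then conditioning on the row variances is the method of~\cite{AC09,FHL22}, and our tail computation is a weighted form of the one in~\cite{DG03}.
What we add is the choice of nets and tolerances in Lemma~\ref{lm:nets}, together with its pairing with Lemma~\ref{lm:distortion}.

\section{Preliminaries}

Throughout, $X\subseteq\R^d$ has $n\ge2$ points, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball.
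Padding with zeros, we take $d\geq 2$ to be a power of two.

\begin{definition}[Nearest Neighbor Preserving Embeddings~\cite{IN07,Siv17}]
Let $\epsilon\in(0,1)$, let $x\in X$, and let $x'$ be a point of $X\setminus\{x\}$ nearest to $x$.
A map $\Phi:\R^d\to\R^k$ is \emph{good at $x$} if
\begin{enumerate}
\item $\min_{z\in X\setminus\{x\}}\|\Phi x-\Phi z\|\le(1+\epsilon)\|x-x'\|$, and
\item every $y\in X$ with $\|x-y\|>(1+2\epsilon)\|x-x'\|$ has $\|\Phi x-\Phi y\|>(1+\epsilon)\|x-x'\|$.
\end{enumerate}
A random map is \emph{nearest neighbor preserving with parameters $(\epsilon,p)$} if, for each $x\in X$, it is good at $x$ with probability at least $p$.
\end{definition}

\begin{definition}[Fast Johnson-Lindenstrauss Transform~\cite{AC09}]
The FJLT with $k$ rows and sparsity $q\in(0,1]$ is $\Phi=k^{-1/2}PHD$.
Here $D$ is a diagonal matrix of uniform random signs, $H$ is the orthogonal $d\times d$ Walsh-Hadamard matrix, with entries $\pm d^{-1/2}$, and $P$ is the $k\times d$ matrix with entries $b_{il}g_{il}/\sqrt q$, where $b_{il}\sim\mathrm{Bernoulli}(q)$ and $g_{il}\sim\mathcal N(0,1)$.
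All these variables are independent.
\end{definition}

\begin{definition}[Doubling constant]
We write $\lambda_X$ for the least integer such that each set $X\cap B(x,r)$, with $x\in X$ and $r>0$, lies in a union of $\lambda_X$ balls of radius $r/2$ centered in $X$.
Since $n\ge2$, we have $\lambda_X\ge2$.
\end{definition}

We use two standard tail bounds.
For a unit vector $a$, independent uniform signs $\xi_l$ and $t>0$, Hoeffding's inequality states
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\big|\textstyle\sum_l a_l\xi_l\big|>t\Big]\le2e^{-t^2/2}.
\end{equation}
For a sum $S$ of independent $[0,\beta]$-valued variables with $\E S=\mu$, and $0<\theta\le1$, the Chernoff bound states
\begin{equation}\label{eq:chernoff}
\Pr\big[|S-\mu|>\theta\mu\big]\le2e^{-\theta^2\mu/(3\beta)}.
\end{equation}

\section{Fast Nearest Neighbor Preserving Embeddings}

The result to be proved is the following.

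\begin{theorem}[{Sivertsen~\cite[Theorem 5]{Siv17}}]\label{thm:main}
Let $X\subseteq\R^d$ have $n$ points, and let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$.
Then $X$ has a linear nearest neighbor preserving embedding with parameters $(\epsilon,1-\delta)$ whose target dimension is
\[O\left(\frac{\log(2/\epsilon)}{\epsilon^2}\log(1/\delta)\log\lambda_X\right)\]
and whose expected number of operations per vector is
\[O\left(d\log d+\epsilon^{-2}\log^3n\right).\]
\end{theorem}

We first show that the rows of the FJLT share the variance of each difference vector evenly (Lemma~\ref{lm:smooth}).
This gives the tail bound (Lemma~\ref{lm:distortion}).
All the geometry is in Lemma~\ref{lm:nets}, which involves no probability.

\subsection{Smoothness}

Let $Z$ contain a unit vector $(x-y)/\|x-y\|$ for each unordered pair of distinct points of $X$, so $|Z|\le n^2/2$.
For $z\in Z$ put
\[u=HDz,\qquad v_i=\frac1{kq}\sum_{l=1}^d b_{il}u_l^2,\qquad V=\sum_{i=1}^kv_i.\]
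Then $\|u\|=1$. Given $D$ and $b=(b_{il})$, the coordinates of $\Phi z$ are independent centered Gaussians with variances $v_1,\dots,v_k$.

\begin{definition}
The pair $(D,b)$ is \emph{smooth} if $\max_iv_i\le2/k$ and $|V-1|\le k^{-1/2}$ for every $z\in Z$.
\end{definition}

\begin{lemma}\label{lm:smooth}
Let $L>0$ and $q=\min\{1,6L^2/d\}$.
Then $(D,b)$ fails to be smooth with probability at most $n^2(d+k+1)e^{-L}$.
\end{lemma}

\begin{proof}
If $q=1$ then every $v_i$ equals $1/k$. Otherwise fix $z\in Z$.
By~\eqref{eq:hoeffding}, $\max_lu_l^2\le2L/d$ except with probability $2de^{-L}$.
Given such a $D$, the terms $b_{il}u_l^2/(kq)$ are independent and lie in $[0,1/(3kL)]$.
Apply~\eqref{eq:chernoff} to each $v_i$ with $\mu=1/k$, $\theta=1$, and to $V$ with $\mu=1$, $\theta=k^{-1/2}$.
Each of these $k+1$ bounds fails with probability at most $2e^{-L}$.
Now sum over $z\in Z$.
\end{proof}

\subsection{Fixing $k$ and $q$}\label{sec:parameters}

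Let $\eta$ be the power of two in $(\epsilon/16,\epsilon/8]$, and set
\begin{align*}
A&=\min\big\{n,\ \lambda_X^{2\log_2(1/\eta)}\big\}, & k&=\big\lceil24\eta^{-2}\ln(9A^4/\delta)\big\rceil,\\
L&=\ln\big(2n^2(d+k+1)/\delta\big), & q&=\min\{1,\ 6L^2/d\}.
\end{align*}
Then $A\ge2$, and by Lemma~\ref{lm:smooth} the pair $(D,b)$ is smooth with probability at least $1-\delta/2$.

\subsection{Distortion bound}

\begin{lemma}[Distortion bound]\label{lm:distortion}
Fix a smooth pair $(D,b)$. For every $z\in Z$ and $j\ge1$,
\[\Pr\big[\,\|\Phi z\|\notin[e^{-\eta j},e^{\eta j}]\,\big]\le2e^{-k\eta^2j/24}.\]
\end{lemma}

\begin{proof}
The variable $\|\Phi z\|^2$ is distributed as $VY$, where $Y=\sum_ia_i\gamma_i^2$, the $\gamma_i$ are independent standard Gaussians, and the weights $a_i=v_i/V$ sum to $1$.
Put $m=k/4$.
Smoothness gives $|V-1|\le\eta/2$, hence $|\ln V|\le\eta$ and $a_i\le1/m$.
The event in the lemma therefore forces $|\ln Y|>2\eta j-\eta\ge\eta j$.

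For $s<m/2$, Bernoulli's inequality with exponent $ma_i\in[0,1]$ gives $(1-2s/m)^{ma_i}\le1-2sa_i$. Thus
\[\E e^{sY}=\prod_i(1-2sa_i)^{-1/2}\le(1-2s/m)^{-m/2}.\]
For $t\ne0$ take $s=\frac m2(1-e^{-t})$, which has the sign of $t$. By Markov's inequality,
\[\Pr[sY\ge se^t]\le e^{-se^t+mt/2}=e^{-mf(t)/2},\qquad\text{where } f(t)=e^t-1-t.\]
The choices $t=\pm\eta j$ bound the two tails of $\ln Y$.
Since $f$ is convex and $f(0)=0$, we have $f(\pm\eta j)\ge jf(\pm\eta)\ge j(\eta^2/2-\eta^3/6)\ge j\eta^2/3$.
\end{proof}

\subsection{Embedding properties}

We first prove the statement about the FJLT itself, and then read off Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fjlt}
Let $X,\epsilon,\delta$ be as in Theorem~\ref{thm:main}.
The FJLT with the parameters of Section~\ref{sec:parameters} is nearest neighbor preserving with parameters $(\epsilon,1-\delta)$. It has
\[k=O\Big(\epsilon^{-2}\big(\min\{\log(2/\epsilon)\log\lambda_X,\ \log n\}+\log(1/\delta)\big)\Big)\]
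rows and takes $O(d\log d+kL^2)$ expected operations per vector.
\end{theorem}

\begin{proof}
Fix $x\in X$.
Lemma~\ref{lm:nets} below provides fixed sets $M_j\subseteq X$, each spanning at most $2A^{4j}$ pairs, such that $\Phi$ is good at $x$ unless some distance within some $M_j$ changes by a factor outside $[e^{-\eta j},e^{\eta j}]$.
Given a smooth $(D,b)$, Lemma~\ref{lm:distortion} bounds the probability of this by
\[\sum_{j\ge1}2A^{4j}\cdot2e^{-k\eta^2j/24}\le4\sum_{j\ge1}(\delta/9)^j\le\delta/2.\]
Smoothness fails with probability at most $\delta/2$, which proves the first claim.
The bound on $k$ follows from its definition.
The fast Walsh-Hadamard transform applies $HD$ in $O(d\log d)$ operations, and $P$ has $kdq\le6kL^2$ nonzero entries in expectation.
\end{proof}

\begin{lemma}\label{lm:nets}
For each $x\in X$ there are sets $M_1,M_2,\ldots\subseteq X$ with $|M_j|\le2A^{2j}$ such that a linear map $\Phi$ is good at $x$ whenever
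\begin{equation}\label{eq:levels}
e^{-\eta j}\|y-z\|\le\|\Phi y-\Phi z\|\le e^{\eta j}\|y-z\|\qquad\text{for all $j\ge1$ and $y,z\in M_j$.}
\end{equation}
\end{lemma}

\begin{proof}
Translate and scale so that $x=0$ and $\|x'\|=1$.
Applying the doubling property $2j\log_2(1/\eta)$ times, cover $X\cap B(0,\eta^{-j})$ by balls of radius $\eta^j$.
Their centers form a set $N_j\subseteq X$ of size at most $\min\{n,\lambda_X^{2j\log_2(1/\eta)}\}\le A^j$. Put
\[M_j=\{0,x'\}\cup N_j\cup N_{j+1},\]
so that $|M_j|\le2+A^j+A^{j+1}\le2A^{2j}$.

Assume~\eqref{eq:levels}.
The first property holds because $\|\Phi x'\|\le e^\eta\le1+\epsilon$.
For the second, let $y\in X$ have $\|y\|>1+2\epsilon$, and let $j\ge1$ be least with $\|y\|\le\eta^{-j}$. Then
\begin{equation}\label{eq:far}
\|y\|>e^{\eta(j-1)}(1+2\epsilon).
\end{equation}
Indeed, this is our assumption if $j=1$, and otherwise $\|y\|>8^{j-1}\ge3e^{\eta(j-1)}$.

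For each $i\ge j$ choose $y_i\in N_i$ with $\|y-y_i\|\le\eta^i$.
Then $y_i\to y$ and $\|y_{i+1}-y_i\|\le2\eta^i$.
Apply~\eqref{eq:levels} to $0,y_j\in M_j$ and to $y_i,y_{i+1}\in M_i$:
\begin{align*}
\|\Phi y\|&\ge\|\Phi y_j\|-\sum_{i\ge j}\|\Phi y_{i+1}-\Phi y_i\|\\
&\ge e^{-\eta j}\|y\|-\eta-2\sum_{i\ge1}(\eta e^\eta)^i\\
&>(1-\eta)(1+2\epsilon)-4\eta\ \ge\ 1+2\epsilon-7\eta\ >\ 1+\epsilon.
\end{align*}
The last line uses~\eqref{eq:far}, and the fact that the geometric series is at most $4\eta/3$ because $\eta\le1/8$ and $e^\eta\le8/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Our $k$ is within the required bound, since $\log(2/\epsilon)$, $\log\lambda_X$ and $\log(1/\delta)$ are all at least $\log2$.
It remains to check the operation count.

Suppose that $\delta\ge1/(4n)$ and $k<n^2$.
Then $k=O(\epsilon^{-2}\log n)$ and $L=O(\log(nd))$.
If $d\le n^4$, this gives $kL^2=O(\epsilon^{-2}\log^3n)$.
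If $d>n^4$, it gives $kL^2=O(\sqrt d\log^2d)=O(d)$.
So the FJLT of Theorem~\ref{thm:fjlt} is the required embedding.
Two extreme ranges are left, and in both we can choose a map that never fails.

If $k\ge n^2$, we preserve all distances exactly, by an argument of Ball~\cite{Ball90}.
The vector of squared distances of $X$ is $\sum_{l=1}^dw_l$, where $w_l=((x_l-y_l)^2)_{\{x,y\}\subseteq X}\in\R^{\binom n2}$.
Carath\'eodory's theorem says that a nonnegative combination of vectors in $\R^N$ is a nonnegative combination of at most $N$ of them.
Hence $\sum_lw_l=\sum_{l\in I}c_lw_l$ with $c_l\ge0$ and $|I|\le\binom n2\le k$.
The map $x\mapsto(\sqrt{c_l}\,x_l)_{l\in I}$ is isometric on $X$ and costs $O(d)$ operations.

If $\delta<1/(4n)$, take the embedding just obtained for failure probability $1/(4n)$, whose dimension is at most $k$.
It is good at all $n$ points with probability at least $3/4$.
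By Markov's inequality, its cost is at most twice the expected cost with probability at least $1/2$.
Fix an outcome with both properties.
\end{proof}

\section{Conclusion and future work}

Preserving the nearest neighbor of a point reduces to the single condition~\eqref{eq:levels}, which one tail bound verifies for the FJLT.
When $q=1$ smoothness is automatic and $\Phi$ is a dense Gaussian matrix, so Lemmas~\ref{lm:distortion} and~\ref{lm:nets} also reprove the theorem of Indyk and Naor for finite sets.

The proof reaches the operation count of Theorem~\ref{thm:main} as stated, without the extra factor $\log(2/\epsilon)$ in~\cite[Theorem 13]{Siv17}, and $\log(1/\delta)$ enters the dimension additively.
The distribution in Theorem~\ref{thm:fjlt} depends on $X$ only through $n$ and $\lambda_X$, for every $\epsilon$ and $\delta$.
Only in the two extreme ranges of the last proof is the map adapted to $X$, as Theorem~\ref{thm:main} permits, in order to remove $d$, $k$ and $\delta$ from the logarithms in the cost of $P$.

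Sivertsen suggested looking for sparser constructions, noting that the sparsity depends on $n$ although the dimension need not.
We do not settle this.
Here that dependence comes only from the union bound in Lemma~\ref{lm:smooth}, and Lemma~\ref{lm:nets} applies unchanged to any other linear map.

\end{document}
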